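# THE SINGLE RING LAW FOR FIXED UNITARY MATRICES WITH RANDOM DIAGONAL WEIGHTS:

Claude

*Autonomous unpublished manuscript*

# a necessary and sufficient condition and an addition formula

**Abstract.** We study the eigenvalues of $\phi=\Lambda_1W_1+\cdots+\Lambda_KW_K$, where $K$ is fixed and the $W_a$ are deterministic $N\times N$ unitary matrices. The $\Lambda_a$ are diagonal, with uniform phases and log-integrable moduli, independent and identically distributed from row to row. For $K=1$ we prove that the single ring law of Feinberg and Zee holds for every such distribution of the weights if and only if $N^{-1}\sum_{ij}|W_{ij}|^4\to0$. No rate is required. For general $K$, the limit agrees with the one for independent Haar unitaries, for all such weights, if and only if every $W_a$ and every $W_aW_b^\dagger$ with $a\ne b$ satisfies this condition. The limit is given by a variational formula on a simplex, and its support is a disk or an annulus. The formula extends to bounded non-unitary matrices with delocalized resolvents, under a balance condition that excludes the non-hermitean skin effect. The proof uses no estimate on the smallest singular value.

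## 1. Introduction

The singular values of a large non-hermitean matrix may form many separate bands while its eigenvalues fill one disk or one annulus. Feinberg and Zee [1] discovered this for ensembles invariant under left and right unitary rotations. Their explanation was that such a matrix is similar to $\Lambda W$, with $\Lambda$ diagonal, and that the eigenvalues get smeared as $W$ ranges over $U(N)$. The smearing is absent when $W$ is diagonal, and its breakdown was examined in [2, 3]. Which property of $W$ is responsible for it?

The limiting density is the Brown measure computed by Haagerup and Larsen [4]. Convergence was proved by Guionnet, Krishnapur and Zeitouni [5] and sharpened in [6, 7, 8]. Sums of unitaries were treated by Basak and Dembo [9]. These proofs use Haar measure, in particular to control small singular values. For hermitean problems much less randomness is known to suffice, since Fourier and Hadamard matrices make random diagonal matrices asymptotically free [10, 11]. Asymptotic freeness, however, does not determine complex eigenvalues.

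In this paper $W$ is not random at all, and we find the exact condition on it. We treat sums at the same time.

Call a sequence of matrices $Y$ *flat* if its mean inverse participation ratio vanishes as $N\to\infty$:
$$I(Y)=\frac1N\sum_{i,j}|Y_{ij}|^4\longrightarrow0 .\tag{1.1}$$
Call a random vector $\lambda=(\lambda_1,\dots,\lambda_K)$ *admissible* if $E\big|\log|\lambda_a|\big|<\infty$ and its phases are uniform, independent of each other, and independent of the moduli. Neither $K$ nor the law of $\lambda$ depends on $N$. Take independent copies $\lambda^{(1)},\dots,\lambda^{(N)}$ and put $\Lambda_a=\mathrm{diag}(\lambda_a^{(j)})$.

To describe the limit, let $\Delta$ be the simplex of probability vectors $\rho=(\rho_0,\dots,\rho_K)$, with vertices $e_a$. For a convex function $u$ on $\mathbb R^{K+1}$ write $u^*(\rho)=\inf_x[u(x)-\rho\cdot x]$. Set
$$h(x)=\log\sum_{a=0}^Ke^{x_a},\qquad k(y)=E\log\Big(e^{y_0}+\sum_{a=1}^Ke^{y_a}|\lambda_a|^2\Big),\tag{1.2}$$
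$$\beta(\rho)=\sum_{a=0}^K\big[\rho_a\log\rho_a+(1-\rho_a)\log(1-\rho_a)\big],$$
$$F(r)=\max_{\rho\in\Delta}\big[\rho_0\log r^2+h^*(\rho)+k^*(\rho)+\beta(\rho)\big].\tag{1.3}$$
The function $F$ is nondecreasing and convex in $\log r$. Since $h^*+k^*+\beta$ is upper semicontinuous and vanishes at $e_0$, we have $F(r)-\log r^2\to0$ as $r\to\infty$. There is therefore a rotation invariant probability measure $\mu$ which gives the disk $|z|\le r$ the mass
$$\gamma(r)=\tfrac r2F'(r+).$$

**Theorem 1.** *Let $W_0=1$, let $W_1,\dots,W_K$ be deterministic unitary matrices, and let $\phi=\sum_{a=1}^K\Lambda_aW_a$. The following are equivalent.*

*(a) $W_aW_b^\dagger$ is flat for all $0\le a<b\le K$.*

*(b) For every admissible $\lambda$, the empirical eigenvalue distribution of $\phi$ converges weakly in probability to $\mu$.*

*(c) This convergence holds for every admissible $\lambda$ whose vector of moduli takes at most two values.*

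*The support of $\mu$ is always a single ring $\{r_-\le|z|\le r_+\}$, with $0\le r_-\le r_+\le\infty$.*

Independent Haar unitaries satisfy (a) in probability, so $\mu$ is also the limit for them. For $K=1$, the formula reduces to the equation of [1], which in parametric form reads
$$\gamma=E\,\frac{s}{s+|\lambda|^2},\qquad r^2=s\,\frac{1-\gamma}{\gamma},\qquad s>0.\tag{1.4}$$
Condition (a) asks for no rate, no mixing, and no bound on the largest entry. For example, $W$ may be a band matrix whose rows are spread evenly over a bandwidth that diverges arbitrarily slowly.

Sufficiency is a special case of a more general statement. Let $A_0=1$, and let $A_1,\dots,A_K$ be deterministic matrices of bounded norm with $\liminf N^{-1}\mathrm{tr}A_a^\dagger A_a>0$. Put $\Sigma(x)=\sum_{a=0}^Ke^{x_a}A_a^\dagger A_a$. We assume, for every $x\in\mathbb R^{K+1}$:

- **(H1)** $h_N(x)=N^{-1}\log\det\Sigma(x)$ has a limit $h(x)$.
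- **(H2)** $A_a\Sigma(x)^{-1}A_b^\dagger$ is flat for $a\ne b$, and is a scalar plus a flat matrix for $a=b$.
- **(H3)** The infimum of $\log\det\big(\sum_ae^{x_a}A_a^\dagger e^tA_a\big)-\mathrm{tr}\,t$ over real diagonal matrices $t$ is $\log\det\Sigma(x)-o(N)$.

**Theorem 2.** *Under these assumptions, let $\lambda$ be admissible and $\phi=\sum_{a=1}^K\Lambda_aA_a$. Define $F$ and $\mu$ with the function $h$ of (H1). Then $N^{-1}\log|\det(z-\phi)|^2\to F(|z|)$ in probability for every $z\neq0$. The empirical eigenvalue distribution converges weakly in probability to $\mu$, whose support is a single ring.*

The function in (H3) is convex in $t$. Hence (H3) holds whenever its gradient vanishes at $0$, that is, whenever all diagonal entries of $\sum_ae^{x_a}A_a\Sigma^{-1}A_a^\dagger$ equal one. This is the case if the $A_a$ are unitary, if they commute with a common transitive group of permutations, or if $K=1$ and $A_1$ is normal or symmetric. For unitary $A_a$ the matrix $\Sigma$ is scalar, (H1) gives (1.2), and (H2) is (a). We prove necessity only in the unitary case.

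The proof of Theorem 2 has three parts. In Section 2 we show that the regulator used in hermitization can always be removed, provided one first minimizes over an imaginary gauge field $t$. Such fields go back to Hatano and Nelson [12], and the minimization resembles the amoeba prescription of [13]. Our argument adapts Gurvits's capacity induction [14] (see also [15]). Han and Song [16] have used a permanent bound of Gurvits for non-hermitean matrices with a variance profile. In Section 3 we compute at $t=0$, where the coherent potential approximation [17] becomes exact. In Section 4, the main step, we show that the minimization gains nothing, even though the optimal $t$ depends on the disorder and may be very large.

In Section 5 we assemble (1.3), in which $\beta$ plays the role of the Bethe correction familiar from permanents [18]. Section 6 contains the single ring property and applications. Section 7 contains the converse.

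## 2. Hermitization with an Imaginary Gauge Field

We write $m=K+1$. The operator norm is $\|\cdot\|$, and $\|\cdot\|_p$ is the unnormalized Schatten norm. Constants $C$ do not depend on $N$.

Fix $r=|z|>0$, and adjoin to $\lambda$ an independent coordinate $\lambda_0$, uniform on the circle of radius $r$. Multiplying the rows of $\phi-z$ by independent phases shows that $|\det(z-\phi)|$ has the law of $|\det X|$, where
$$X=\sum_{a=0}^K\Lambda_aA_a .$$

The determinant of $X$ is a nonzero polynomial, affine in each $\lambda_a^{(j)}$. The mean of $\log|a+be^{i\theta}|$ over $\theta$ is $\log\max(|a|,|b|)$, and its variance is bounded by an absolute constant. Thus *the phase average of $\log|\det X|$ is nondecreasing and 1-Lipschitz in each $\log|\lambda_a^{(j)}|$*. By the Efron–Stein inequality, its variance over the phases is $O(N)$.

Truncating the $\log|\lambda_a|$ at a high level therefore changes $N^{-1}\log|\det X|$ arbitrarily little in mean, for large $N$. It also changes $k$, and hence $F$, uniformly little. After truncation the total variance of $\log|\det X|$ is $O(N)$. So the first claim of Theorem 2 reduces to
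$$\frac1NE\log|\det X|^2\to F(r)\qquad\text{when }C^{-1}\le|\lambda_a|\le C.\tag{2.1}$$
We assume these bounds until (2.1) is proved.

Let $B_j$ be the $m\times N$ matrix formed by the $j$th rows of $A_0,\dots,A_K$, and let $v_j=\overline{\lambda^{(j)}}\in\mathbb C^m$. The $j$th row of $X$ is then $v_j^\dagger B_j$. Put $M_j^\eta=v_jv_j^\dagger+\eta$ and
$$\mathcal C_\eta=\inf_{t\in\mathbb R^N}\Big[\log\det\sum_je^{t_j}B_j^\dagger M_j^\eta B_j-\sum_jt_j\Big].\tag{2.2}$$

**Proposition 1.** *For arbitrary matrices $A_1,\dots,A_K$ and $0<\eta\le1$,*
$$0\le E\,\mathcal C_\eta-E\log|\det X|^2\le C\eta^{1/4}N .$$

*Proof.* At $\eta=0$ the bracket in (2.2) equals $\log|\det X|^2$ for every $t$. This gives the first inequality.

A polynomial is called stable if it is identically zero or has no zero with all variables in the upper half plane. Stability is preserved by differentiation, by setting a variable to a real number, and by setting a variable to a positive multiple of another. The determinant of a linear combination of positive semidefinite matrices is stable in the coefficients (see [19] for these facts). Hence
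$$q(x,y)=\det\sum_jB_j^\dagger(x_jv_jv_j^\dagger+y_j)B_j$$
is stable. It has nonnegative coefficients and is affine in each $x_j$.

We claim that a polynomial $q=q_0(y)+xq_1(y)$ in two variables with these properties obeys, for $\eta\le\delta$,
$$\inf_{\tau>0}\frac{q(\tau,\eta\tau)}{\tau}\le e^{2\sqrt{\eta/\delta}}\,(\partial_x+\delta\partial_y)q(0,0).\tag{2.3}$$
Let $a,b,c$ be the values of $q,\partial_xq,\partial_yq$ at the origin, and let $d=b+\delta c$. If $a=0$, let $\tau\to0$.

If $a>0$, the roots of $q_0$ are negative, so $q_0(y)\le ae^{cy/a}$ for $y\ge0$. Unless $q_1=0$, stability says that $q_0/q_1$ has nonnegative imaginary part in the upper half plane. It is thus nondecreasing for $y>0$, and $q_1/q_0\le b/a$. Consequently
$$q(\tau,\eta\tau)/\tau\le(a/\tau+d)\exp\big(d\eta\tau/(a\delta)\big).$$
Taking $\tau=(a/d)\sqrt{\delta/\eta}$, or $\tau\to\infty$ if $d=0$, proves (2.3).

Apply (2.3) to the pairs $(x_j,y_j)$ in turn. The operation on its right side preserves the stated properties in the remaining variables. We obtain
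$$\mathcal C_\eta\le2N\sqrt{\eta/\delta}+\log\mathcal D(M_1^\delta,\dots,M_N^\delta),$$
where the mixed discriminant $\mathcal D(M_1,\dots,M_N)$ is the coefficient of $\tau_1\cdots\tau_N$ in $\det\sum_j\tau_jB_j^\dagger M_jB_j$. At $\delta=0$ it equals $|\det X|^2$.

Now replace $M_j^\delta$ by $M_j^0$, one $j$ at a time. As a function of $M_j$ we have $\mathcal D=\mathrm{tr}\,LM_j$, where $L\ge0$ is independent of $v_j$ and almost surely nonzero. If $e$ is a top unit eigenvector of $L$, the replacement lowers $\log\mathcal D$ by at most $\log(1+m\delta/|e^\dagger v_j|^2)$.

Some coordinate of $e$ has modulus at least $m^{-1/2}$. Average over the corresponding phase of $v_j$, using $|e^{i\theta}-c|\ge|\sin(\theta/2)|$ for $c\ge0$. The mean cost is at most $C\sqrt\delta$. The choice $\delta=\sqrt\eta$ completes the proof. ∎

## 3. The Effective Medium

In this section and the next, matrices act on $(\mathbb C^m)^N$, and subscripts $ij$ denote $m\times m$ blocks. Let $Q$ be an $mN\times N$ isometry and $P=QQ^\dagger$. Let $\rho$ be an interior point of $\Delta$, regarded as a diagonal matrix repeated in every block, and put $\omega=\rho(1-\rho)^{-1}$. We assume that $Y=P-\rho$ is flat.

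Let $M=\bigoplus_jM_j$, where the $M_j$ are independent with a common fixed law and $\kappa^{-1}\le M_j\le\kappa$. We assume the self-consistency conditions
$$E\big[M_j\omega(1+M_j\omega)^{-1}\big]=\rho,\qquad \mathrm{tr}\,M_j\omega(1+M_j\omega)^{-1}=1\ \text{ almost surely}.\tag{3.1}$$
A vector $t\in\mathbb R^N$ acts on block $j$ as the scalar $t_j$. Define
$$g(t)=\log\det Q^\dagger e^tQ-\sum_jt_j,\qquad f(t)=\log\det Q^\dagger e^tMQ-\sum_jt_j .$$
Both are convex by the Cauchy–Binet formula. Define also
$$\Psi=f-g,\qquad \Xi=(M-1)\big(1+P(M-1)\big)^{-1}.$$
For any $0\le P'\le1$ we have $1+P'^{1/2}(M-1)P'^{1/2}\ge\kappa^{-1}$, and therefore
$$\big\|(1+P'(M-1))^{-1}\big\|\le C.\tag{3.2}$$

**Proposition 2.** *We have $\|E\,\Xi\|_1=o(N)$ and $E|\nabla\Psi(0)|^2=o(N)$. Moreover,*
$$\frac1NEf(0)\to E\log\det(1+M_1\omega)+\sum_a\log(1-\rho_a).\tag{3.3}$$

*Proof.* Introduce the single site scattering matrices $T_j=(M_j-1)(1+\rho(M_j-1))^{-1}$, and let $T=\bigoplus_jT_j$. One checks that
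$$\hat\rho_j:=(\omega^{-1}+M_j)^{-1}=\rho-\rho T_j\rho,\qquad M_j\hat\rho_j=\rho+(1-\rho)T_j\rho .$$
Thus (3.1) says that $ET_j=0$ and $\mathrm{tr}\,M_j\hat\rho_j=1$. Also
$$1+P(M-1)=(1+YT)\big(1+\rho(M-1)\big).\tag{3.4}$$

For $0\le w\le1$, the matrix $wT_j$ is the scattering matrix of $((1-w)\rho+w\hat\rho_j)^{-1}-\omega^{-1}$, which again lies between $\kappa^{-1}$ and $\kappa$. By (3.2) and (3.4), the matrices
$$H(w)=(1+wYT)^{-1},\qquad R(w)=H(w)Y,\qquad\Xi(w)=TH(w)$$
are bounded on $[0,1]$, and hence on a fixed complex neighborhood of it. Note that $\Xi(1)=\Xi$ and $R=Y-wY\Xi(w)Y$.

Take first $|w|$ small, and set $q=E\,I(R)$. A superscript $(l)$ indicates that $T_l$ is replaced by an independent copy $T_l'$. The resolvent identity gives
$$H^{(l)}-H=wR^{(l)}_{\cdot l}(T_l-T_l')H_{l\cdot}\,.\tag{3.5}$$
Since $E[T_lH^{(l)}_{l\cdot}]=0$, it follows that $E\,\Xi(w)=E[DH]$, where $D$ is block diagonal with $D_l=-wT_lR_{ll}^{(l)}(T_l-T_l')$. Hence
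$$N^{-1}\|E\,\Xi(w)\|_4^4\le C|w|^4q .\tag{3.6}$$
As $NI(Z)\le\|Z\|_4^4$ for every matrix $Z$, we get $I(ER)\le CI(Y)+C|w|^4q$.

For small $w$, (3.5) also gives $\|R^{(l)}_{ij}-R_{ij}\|_2\le C|w|\,\|R_{il}\|_2\|R_{lj}\|_2$. We use the fourth moment Efron–Stein inequality [20], which for a function $\xi$ of independent variables states that
$$E|\xi-E\xi|^4\le C\,E\Big(\sum_l|\xi-\xi^{(l)}|^2\Big)^2 .$$
The matrix $V_{ij}=\|R_{ij}\|_2^2$ has bounded row and column sums, so $\|V\|\le C$. Therefore
$$E\,I(R-ER)\le C|w|^4N^{-1}E\|V^2\|_2^2\le C|w|^4q .$$
Altogether $q\le CI(Y)+C|w|^4q$. So $q$ and the left side of (3.6) tend to zero in a small disk about $w=0$.

The fourth roots of these two quantities are norms of the bounded analytic functions $R(w)$ and $E\,\Xi(w)$. Vitali's theorem, applied after composing with norming linear functionals, extends the convergence to every $w\in[0,1]$. In particular $\|E\,\Xi\|_1=o(N)$.

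Next, $\partial_w\log\det(1+wYT)=\mathrm{tr}\,Y\Xi(w)$ has mean $o(N)$. Since $f(0)=\log\det(1+P(M-1))$, the factorization (3.4) yields (3.3).

Finally, $\partial_jg(0)=\mathrm{tr}\,Y_{jj}$ and $\partial_jf(0)=\mathrm{tr}\,M_jG_{jj}-1$, where
$$G=(1+P(M-1))^{-1}P=(1+\rho(M-1))^{-1}\big[\rho+R(1)(1-T\rho)\big].$$
Thus $G_{jj}=\hat\rho_j+O(\|R_{jj}(1)\|)$. The gradient estimate follows from $\mathrm{tr}\,M_j\hat\rho_j=1$. ∎

## 4. Removing the Gauge Field

We now show that if the gauge field gains nothing in the effective medium, then it gains nothing in the disordered one.

**Proposition 3.** *If $\inf g\ge-o(N)$, then $E\inf f=Ef(0)-o(N)$.*

### 4.1 The Convexity Defect

Let $P_t$ be the orthogonal projection onto the range of $e^{t/2}Q$, so that
$$\Psi(t)=\log\det(1+P_t(M-1)),\qquad|\Psi(t)|\le N\log\kappa .$$
Define
$$J(t,u)=\tfrac12g(t)+\tfrac12g(u)-g\big(\tfrac{t+u}2\big),\qquad J(t)=J(t,0).$$
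If $\theta_i$ are the principal angles between the ranges of $P_t$ and $P_u$, then $e^{-J(t,u)}=\prod_i\cos\theta_i$ and $\|P_t-P_u\|_2^2=2\sum_i\sin^2\theta_i$. Hence
$$\|P_t-P_u\|_2^2\le4J(t,u).\tag{4.1}$$

The defect also controls the variation of $t$:
$$\sum_{i,j}\|P_{ij}\|_2^2\,\min\big(1,(t_i-t_j)^2\big)\le CJ(t).\tag{4.2}$$
To see this, consider $\psi(w)=\det Q^\dagger e^{wt}Q$, which is bounded and analytic on the strip $0\le\mathrm{Re}\,w\le1$. Cauchy–Binet gives $|\psi(1+is)|\le\psi(1)$. The principal angles between $P$ and $e^{ist}Pe^{-ist}$ give
$$\log|\psi(is)|\le-\tfrac12\sum_{i,j}\|P_{ij}\|_2^2\big(1-\cos s(t_i-t_j)\big).$$
Harmonic measure from $w=\frac12$ is $ds/(2\cosh\pi s)$ on each boundary line. By subharmonicity,
$$J(t)=\tfrac12\log\psi(1)-\log\psi(\tfrac12)\ge\tfrac14\sum_{i,j}\|P_{ij}\|_2^2\Big(1-\mathrm{sech}\frac{t_i-t_j}2\Big),$$
which implies (4.2).

### 4.2 Coarse Graining

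We construct a random map $\chi$ of $\{1,\dots,N\}$ to itself, independent of $M$ and of $t$, such that
$$E\,|\mathrm{range}\,\chi|=o(N),\qquad E_\chi\sum_i\min\big(1,(t_i-t_{\chi(i)})^2\big)\le CJ(t)\quad\text{for all }t.\tag{4.3}$$

For $j\ne i$ put $w_{ij}=\|P_{ij}\|_2^2$, and let $w_i=\sum_{j\ne i}w_{ij}=\mathrm{tr}(P_{ii}-P_{ii}^2)$. By flatness, all but $o(N)$ sites satisfy $w_i\ge\frac12\sum_a\rho_a(1-\rho_a)$. Call these sites good, and set $\chi(i)=i$ at the others.

Take independent standard exponential variables $\xi_j$. For good $i$, let $\chi(i)$ be the $j\neq i$ that minimizes $\xi_j/w_{ij}$. This is the usual exponential race: $\chi(i)=j$ with probability $w_{ij}/w_i$, and the minimum is independent of $\chi(i)$, with mean $1/w_i$. So (4.2) gives the second claim in (4.3).

Furthermore $E\,\xi_{\chi(i)}=\sum_j(w_{ij}/w_i)^2$. Counting separately the values $j$ with $\xi_j\le\delta$, we find
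$$E\,|\mathrm{range}\,\chi|\le\delta N+C\delta^{-1}NI(Y)+o(N)$$
for every $\delta>0$. This is the first claim.

Now fix $\chi$, with $d$ values. Let $\mathcal V$ be the space of vectors that are constant on its fibres, and let $\mathcal N=\binom{N+d}{d}$. By Cauchy–Binet, $\det Q^\dagger e^uQ$ is, for $u\in\mathcal V$, a sum of at most $\mathcal N$ exponentials of linear forms, with nonnegative coefficients. If the same term is the largest at $u$ and at $u'$, then $J(u,u')\le\log\mathcal N$. By (4.1), the family $\{P_u:u\in\mathcal V\}$ has a net of at most $\mathcal N$ points, of mesh $2\sqrt{\log\mathcal N}$ in $\|\cdot\|_2$.

Changing one $M_j$ changes $\Xi$ by a matrix of bounded norm and bounded rank. So each $\mathrm{tr}\,\Xi P_u$ has bounded differences and is subgaussian on the scale $\sqrt N$. Since $\|\Xi\|_2\le C\sqrt N$, we conclude that
$$E\sup_{u\in\mathcal V}|\mathrm{tr}\,\Xi P_u|\le\|E\,\Xi\|_1+C\sqrt{N\log\mathcal N}.\tag{4.4}$$
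Because $\log\mathcal N\le d\log(2eN/d)$, the average of the right side over $\chi$ is $o(N)$.

### 4.3 Proof of Proposition 3

We claim that there is a random variable $\Omega$, with $E\,\Omega=o(N)$, such that
$$|\Psi(t)-\Psi(0)|\le CJ(t)+\Omega\qquad\text{for all }t\text{ simultaneously}.\tag{4.5}$$
By (3.2) and (4.1), Taylor's formula along the segment from $P$ to $P_t$ gives
$$\Psi(t)-\Psi(0)=\mathrm{tr}\,\Xi(P_t-P)+O(J(t)).$$

Given $\chi$, write $t=u+v+v'$. Here $u=t\circ\chi\in\mathcal V$, the vector $v$ retains the coordinates of $t-u$ of modulus at most one, and $v'$ retains the rest. Let $\mathcal E=|v|^2+|\mathrm{supp}\,v'|$, which is the sum in (4.3).

The ranges of $P_t$ and $P_{u+v}$ share a subspace of codimension at most $m\mathcal E$. So $P_t-P_{u+v}$ has rank at most $2m\mathcal E$, and $\mathrm{tr}\,\Xi(P_t-P_{u+v})=O(\mathcal E)$.

Along the path $P'=P_{u+sv}$, $0\le s\le1$, we have
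$$\frac{dP'}{ds}=\tfrac12\big[(1-P')vP'+P'v(1-P')\big].$$
It follows that $\|P'-P\|_2^2\le C(J(t)+\mathcal E)$ on the whole path. Replacing $P'$ by $P$ in the derivative, we get
$$\mathrm{tr}\,\Xi(P_{u+v}-P_u)=\nabla\Psi(0)\cdot v+O(J(t)+\mathcal E).$$
Therefore
$$|\Psi(t)-\Psi(0)|\le C(J(t)+\mathcal E)+\sqrt N\,|\nabla\Psi(0)|+2\sup_{u\in\mathcal V}|\mathrm{tr}\,\Xi P_u| .$$
Averaging over $\chi$ and using (4.3), (4.4) and Proposition 2 proves (4.5).

It remains to find a scale at which the defect is small. Let $\varepsilon_NN=-\inf g$, and consider any $t$ with $f(t)\le f(0)$. Then $g(t)\le2N\log\kappa$. For a fixed integer $L$, the following sum telescopes:
$$\sum_{l=0}^{L-1}2^lJ(2^{-l}t)=\tfrac12g(t)-2^{L-1}g(2^{-L}t)\le N\log\kappa+2^L\varepsilon_NN .$$
For large $N$, some $l<L$ therefore has $2^lJ(2^{-l}t)\le CN/L$. By the convexity of $f$ and (4.5),
$$f(t)-f(0)\ge2^l\big[f(2^{-l}t)-f(0)\big]\ge-2^L(\varepsilon_NN+\Omega)-CN/L .$$
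The right side does not depend on $t$. Take expectations, let $N\to\infty$, and then let $L\to\infty$. ∎

## 5. The Addition Formula

We return to (2.2), with $\eta$ fixed, and look for an effective medium that satisfies (3.1).

The functions $h_N$ are convex with uniformly bounded second derivatives. Hence $h$ is $C^1$ and $\nabla h_N\to\nabla h$. Our bounds on the $A_a$ place $\nabla h(x)$ in the interior of $\Delta$. Also $h^*=-\infty$ off $\Delta$.

For $y\in\mathbb R^m$, regarded as a diagonal matrix, define
$$k_\eta(y)=E\min_{c>0}\big[\log\det(1+cM_1^\eta e^y)-\log c\big].$$
The minimizer $c$ is the unique value for which $cM_1^\eta e^y(1+cM_1^\eta e^y)^{-1}$ has trace one. The mean of this matrix is diagonal, by phase invariance, and its diagonal is $\nabla k_\eta(y)$.

Writing $\sigma=v_1^\dagger e^yv_1$, we have
$$c\sigma\le\det(1+cM_1^\eta e^y)\le(1+c\sigma)e^{Cc\eta\sigma}.$$
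The trial value $c=1/(\sigma\sqrt\eta)$ shows that $0\le k_\eta(y)-k(y+e_0\log r^2)\le C\sqrt\eta$. Thus
$$0\le k_\eta^*(\rho)-k^*(\rho)-\rho_0\log r^2\le C\sqrt\eta .\tag{5.1}$$

The function $k_\eta$ is strictly convex modulo constant vectors and differs from $\max_ay_a$ by a bounded amount. So $k_\eta^*$ is continuous on $\Delta$ and differentiable in its interior. Its gradient there is $-y$, where $\nabla k_\eta(y)=\rho$. The gradient of $\mathcal L=k_\eta^*+\beta$, defined up to a constant vector, is accordingly
$$x_a=\log\frac{\rho_a}{1-\rho_a}-y_a .\tag{5.2}$$

This gradient is bounded. Indeed, let $c_0$ solve $\mathrm{tr}\,c_0e^y(1+c_0e^y)^{-1}=1$. From $\eta\le M_1^\eta\le C$ we get $c_0/C\le c\le c_0/\eta$, and hence $c_0\eta/C\le cM_1^\eta\le c_0C/\eta$. The map $Z\mapsto Z(1+Z)^{-1}$ is operator monotone. Applying it to $ce^{y/2}M_1^\eta e^{y/2}$ and averaging gives $c_0\eta/C\le e^{x_a}\le c_0C/\eta$ for every $a$. So $\mathcal L$ is Lipschitz on $\Delta$.

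Let $\rho$ maximize $h^*+\mathcal L$. Then $h^*(\rho')\le h^*(\rho)+C_\eta|\rho'-\rho|$ for all $\rho'$, so the concave function $h^*$ has a supergradient at $\rho$. By duality $\rho$ is a value of $\nabla h$, and is therefore interior. Now $\mathcal L$ is differentiable at $\rho$, and maximality shows that $-\nabla\mathcal L(\rho)$ is a supergradient of $h^*$. With $x$ as in (5.2), this means
$$\rho=\nabla h(x)=\nabla k_\eta(y),\qquad e^{x+y}=\omega .\tag{5.3}$$

We apply Sections 3 and 4 with
$$Q_j=e^{x/2}B_j\Sigma(x)^{-1/2},\qquad M_j=c_j\,e^{-x/2}M_j^\eta e^{-x/2},$$
where $Q_j$ is the $j$th block of rows of $Q$ and $c_j$ is the minimizer at site $j$. By (H2), $P-\rho$ is flat. By (5.3) and the choice of $c_j$, (3.1) holds. By (H3), $\inf g\ge-o(N)$. Since
$$\mathcal C_\eta=\inf f+\log\det\Sigma(x)-\sum_j\log c_j,$$
Propositions 2 and 3 give
$$\frac1NE\,\mathcal C_\eta\to h(x)+k_\eta(y)+\sum_a\log(1-\rho_a)=\max_\Delta\,(h^*+k_\eta^*+\beta).$$
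Letting $\eta\to0$, with Proposition 1 and (5.1), proves (2.1).

We now pass to the eigenvalues $z_i$, for a general admissible $\lambda$. By Jensen's formula and Hadamard's inequality,
$$\frac1N\sum_i\log^+|z_i|\le\frac1N\sum_j\log\Big(1+C\sum_{a\geq1}|\lambda_a^{(j)}|\Big).$$
Hence $N^{-1}\log|\det(z-\phi)|^2$ is bounded in probability in $L^2$ of every disk. Pointwise convergence in probability then implies convergence in probability against test functions [21, Lemma 3.1]. Taking the Laplacian shows that the empirical distribution converges vaguely to $\mu$. The convergence is weak because $\mu$ has mass one.

## 6. The Shape of the Eigenvalue Distribution: a Single Ring

The support of $\mu$ can fail to be a single ring only if $\gamma$ equals a constant $p\in(0,1)$ on an open interval of radii. Suppose this happens, and let $\rho$ be a maximizer in (1.3) at one such radius. The affine function of $\log r^2$ that $\rho$ defines lies below $F$ and touches it there. So $\rho_0=p$, and $\rho$ is a maximizer throughout the interval.

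The face of $\Delta$ that contains $\rho$ in its relative interior involves the index $0$ and some index $a\ge1$. Let $\bar h$ and $\bar k$ be the limits of $h$ and $k$ as the variables outside this face decrease to $-\infty$. On the face, $h^*=\bar h^*$ and $k^*=\bar k^*$.

As in Section 5, $\bar k^*+\beta$ is differentiable at $\rho$ along the face. Call its gradient $x$. Maximality says that $\rho$ is a subgradient of $\bar h$ at $x+e_0\log r^2$ for every $r$ in the interval. Thus $\bar h$ is affine on a segment parallel to $e_0$.

However, with $Z=e^{x_0}\Sigma(x)^{-1}$ we have
$$\partial_0^2h_N=\frac1N\mathrm{tr}\,Z(1-Z)\ge\frac{e^{x_0+x_a}}{\|\Sigma(x)\|^{2}}\cdot\frac1N\mathrm{tr}A_a^\dagger A_a .$$
This stays bounded below on the segment as $N\to\infty$ and as the other variables decrease. So $\bar h$ is strictly convex there, a contradiction. Theorem 2 is proved, and with it (a)⇒(b) and the last assertion of Theorem 1.

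### 6.1 Three Applications

*One summand.* For a law $\nu$ on $[0,\infty)$, define $R_\nu(p)$ on $\nu\{0\}<p<1$ by
$$p=\int\frac{s\,d\nu(\sigma)}{s+\sigma},\qquad R_\nu(p)^2=s\,\frac{1-p}p .$$
It is nondecreasing, by the Cauchy–Schwarz inequality. Let $K=1$, let $\nu$ be the limiting spectral law of $A^\dagger A$, and let $\nu'$ be the law of $|\lambda|^2$. The derivative of the bracket in (1.3) with respect to $p=\rho_0$ is $\log r^2-\log(R_\nu R_{\nu'})^2$. Thus the radial quantile function of $\mu$ is $R_\nu R_{\nu'}$. For unitary $A$ this is (1.4). For $|\lambda|=1$ it is the equation of [1] for the singular values of $A$.

For example, let $N$ be prime and let $A$ be the circulant with eigenvalues $b(l^2/N)$, $l=1,\dots,N$. Here $b\neq0$ is continuous and $b(\theta+\frac12)=-b(\theta)$. Gauss sums and trigonometric approximation give (H1) and (H2), and $A$ is normal. So $N$ random phases are enough to turn the spectrum of this matrix into the single ring.

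*A central limit theorem.* Let $K\ge2$ and $|\lambda_a|=1$. Under (a), the limit is the same as for a sum of Haar unitaries [9], namely $\gamma(r)=(K-1)r^2/(K^2-r^2)$ for $r^2\le K$. The eigenvalue distribution of $\phi/\sqrt K$ therefore tends to Ginibre's disk as $N\to\infty$ and then $K\to\infty$.

*Products of any length.* Let $U_1,\dots,U_L$ be deterministic $n\times n$ unitary matrices with $L^{-1}\sum_lI(U_l)\to0$, and let $\Lambda^{(1)},\dots,\Lambda^{(L)}$ be independent diagonal matrices with the same admissible law. The block cyclic shift $W$ with blocks $U_l$ is unitary and flat. The eigenvalues of $\Lambda W$ are the $L$th roots of the eigenvalues $z_i$ of $\Lambda^{(L)}U_L\cdots\Lambda^{(1)}U_1$. So the numbers $|z_i|^{1/L}$ have the limiting distribution (1.4), however fast $L$ grows with $n$. This is a counterpart, with deterministic mixing matrices, of Newman's law for isotropic products [22].

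## 7. The Converse: Flatness is Necessary

Clearly (b) implies (c). Assume (c), fix $a\ne b$, and set $W=W_aW_b^\dagger$. We shall probe $W$ by its dilute principal submatrices, which see only its small entries.

For two-valued moduli $\|\phi\|$ is bounded, and rotation invariance gives
$$E\log|\det(z-\phi)|^2=E\sum_i\log\max(|z|,|z_i|)^2 .$$
Thus (c) implies that $N^{-1}E\log|\det(z-\phi)|^2\to F(|z|)$. After rescaling rows, we obtain
$$\frac1NE\log|\det X|^2\to\max_\Delta\,(h^*+k^*+\beta),\qquad k(y)=E\log\sum_{c=0}^Ke^{y_c}|\lambda_c|^2,\tag{7.1}$$
whenever $(|\lambda_0|,\dots,|\lambda_K|)$ takes two values with positive coordinates. On the edge $\rho_a=q$, $\rho_b=1-q$ we have $h^*+\beta=-\mathsf H(q)$, where $\mathsf H(q)=-q\log q-(1-q)\log(1-q)$.

Let the random set $S$ contain each site independently with probability $p$. Let $\Pi$ be the corresponding coordinate projection and $W_S$ the principal submatrix. Off $S$ we take $|\lambda_b|=1$. On $S$ we take $|\lambda_a|=1$, and either $|\lambda_b|=\sqrt p$ or $|\lambda_b|=\varepsilon$. All other moduli equal $\varepsilon$.

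### 7.1 Two Consequences of the Single Ring Law

Take first $|\lambda_b|=\sqrt p$ on $S$. As $\varepsilon\downarrow0$, the upper semicontinuous functions in (7.1) decrease, so their maxima tend to
$$\max_{0\le q\le p}\big[p\,\mathsf H(q/p)+(p-q)\log p-\mathsf H(q)\big]=p\log p .$$
The maximum is at $q=0$, since the derivative is $\log\frac{1-q/p}{1-q}\le0$.

By the monotonicity noted in Section 2, we obtain a lower bound on the phase average of $\log|\det X|^2$ by keeping one coefficient in each row. The bound is $|S|\log p+\log\mathcal M$, where
$$\mathcal M=\max_{S'\subset S}p^{-|S'|}|\det W_{S'}|^2\ge1$$
does not depend on $\varepsilon$. Hence $E\log\mathcal M=o(N)$.

Choose a diagonal unitary $\Theta$ with $(\Theta W)_{jj}=|W_{jj}|$. For $0<s\le\frac12$,
$$s\sum_{j\in S}|W_{jj}|-s^2|S|\le\log|\det(1+s(\Theta W)_S)|\le s\sqrt p\,|S|+\tfrac12\log\mathcal M .$$
The first inequality uses $\log|1+\zeta|\ge\mathrm{Re}\,\zeta-|\zeta|^2$ for $|\zeta|\le\frac12$. The second uses the expansion in principal minors. Taking expectations, with $s$ and $p$ arbitrarily small, we find
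$$\frac1N\sum_j|W_{jj}|\to0 .\tag{7.2}$$

Take next $|\lambda_b|=\varepsilon$ on $S$. The point $q=p$ shows that the limit in (7.1) is at least $-\mathsf H(p)\ge p\log p-p$. Up to row phases, $XW_b^\dagger$ equals $1-\Pi+\Pi W+O(\varepsilon)$. Left multiplication by $1-\Pi W(1-\Pi)$, which has determinant one, turns this into $1-\Pi+\Pi W\Pi+O(\varepsilon)$. Thus
$$\log|\det X|^2\le C\varepsilon N+\log\det(W_SW_S^\dagger+C\varepsilon).$$
For $0<\eta<1$ define
$$\Phi(Z)=\frac1{pN}E\log\det\Big(1+\frac{\Pi Z\Pi Z^\dagger\Pi}{p\eta}\Big).$$
Letting $\varepsilon\to0$, we conclude that for all $p$ and $\eta$,
$$\liminf_{N\to\infty}\Phi(W)\ge-1-\log\eta .\tag{7.3}$$

### 7.2 The Flat Part of a Unitary Matrix

Suppose that $W$ is not flat. Along a subsequence, the probability measures $N^{-1}\sum_{ij}|W_{ij}|^2\delta_{|W_{ij}|}$ converge to a measure whose mass at zero is some $\alpha<1$. Let $Y_0$ retain the entries of $W$ of modulus at most $\delta_N$, where $\delta_N\to0$ so slowly that $N^{-1}\|Y_0\|_2^2\to\alpha$. Put $Z=W-Y_0$.

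Call a sequence of matrices *sparse* if it has bounded entries and a bounded number of nonzero entries in each row and column. Call it *thin* if, for every $\epsilon>0$, it is eventually within $\epsilon\sqrt N$ in $\|\cdot\|_2$ of a sparse sequence. Then $Z$ is thin, and the Hilbert–Schmidt inner product of $Y_0$ with any thin sequence is $o(N)$.

Let $Z'$ be obtained from $Z$ by lowering to one all singular values above one. This map is the nearest point projection onto the operator norm unit ball, so it contracts $\|\cdot\|_2$. On sets bounded in operator norm it is a uniform limit of polynomials in $Z$ and $Z^\dagger$. Hence $Z'$ is thin. The map fixes $W$, so
$$\|Y_0\|_2^2\ge\|W-Z'\|_2^2=\|Y_0\|_2^2+\|Z-Z'\|_2^2+o(N).$$
The matrix $Y=W-Z'$ therefore satisfies
$$\|Y\|\le2,\qquad I(Y)\to0,\qquad N^{-1}\|Y\|_2^2\to\alpha .$$

From now on $o(1)$ refers to the limit $N\to\infty$ followed by $p\to0$, at fixed $\eta$. We claim that
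$$\Phi(W)\le\Phi(Y)+o(1).\tag{7.4}$$
By (7.2) we can write $W-Y=Z_1+Z_2+Z_3$. Here $Z_1$ is sparse with zero diagonal, $Z_2$ has zero diagonal and $\|Z_2\|_2\le\epsilon\sqrt N$, and $\|Z_3\|_2^2=o(N)$.

The mean rank of $\Pi Z_1\Pi$ is at most $C_\epsilon p^2N$. By interlacing, $Z_1$ raises $\Phi$ by at most $C_\epsilon\,p\log(1+1/(p\eta))=o(1)$. The function $\log(1+s^2/\eta)$ is $\eta^{-1/2}$-Lipschitz, and $E\|\Pi Z_2\Pi\|_2^2\le p^2\epsilon^2N$. So $Z_2+Z_3$ contributes at most $\epsilon/\sqrt\eta+o(1)$. Since $\epsilon$ is arbitrary, (7.4) follows.

### 7.3 Decoupling Rows from Columns

Let $\Phi'$ be defined as $\Phi$, with the middle factor $\Pi$ replaced by an independent copy $\Pi'$. We show by moments that
$$\Phi(Y)=\Phi'(Y)+o(1).\tag{7.5}$$

The cumulant expansion of the Bernoulli variables gives
$$\frac1{pN}E\,\mathrm{tr}(p^{-1}\Pi Y\Pi Y^\dagger)^n=\sum_{\mathcal P}p^{|\mathcal P|-n-1}(1+O(p))\,\sigma_{\mathcal P}.\tag{7.6}$$
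Here $\mathcal P$ runs over the partitions of $2n$ cyclically ordered positions. The number $\sigma_{\mathcal P}$ is $N^{-1}\sum Y_{i_1i_2}Y^\dagger_{i_2i_3}\cdots Y^\dagger_{i_{2n}i_1}$, summed over indices that are constant on the blocks of $\mathcal P$. With $\Pi'$ one gets the same sum, restricted to partitions in which no block mixes even and odd positions.

An equality of two indices can be enforced by inserting a diagonal matrix of independent uniform phases at one position, inserting its adjoint at the other, and averaging. Hence $|\sigma_{\mathcal P}|\le4^n$ (compare [23]).

The same device shows that $\sigma_{\mathcal P}\to0$ as $N\to\infty$ in two cases. If two adjacent positions lie in one block, $\sigma_{\mathcal P}$ has the form $N^{-1}\sum_iY_{ii}\,EG_{ii}$. If they lie in two blocks that cross, it has the form $N^{-1}\sum_{ij}Y_{ij}\,E[G_{ji}G'_{ij}G''_{ji}]$. Here $G,G',G''$ have bounded norm, and $Y$ may be replaced by $Y^\dagger$. In both cases Hölder's inequality gives $|\sigma_{\mathcal P}|\le C_nI(Y)^{1/4}$.

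View any remaining partition as a closed walk of $2n$ steps on its blocks, started at any position. Each step $u\to v$ is the first arrival at $v$ or the final departure from $u$, since otherwise the pattern $v,u,v,u$ would be a crossing. The starting block is visited at both ends, so there are $|\mathcal P|-1$ steps of each kind. Hence $|\mathcal P|\ge n+1$.

If equality holds, no step is of both kinds, wherever the walk is started. Going around the cycle from a step $u\to v$, we meet all the visits to $v$ and then all the visits to $u$. No position can lie between these two groups, for starting there would make our step of both kinds. So the reverse step $v\to u$ also occurs. The walk then spans a graph with $n+1$ vertices and at most $n$ edges, which is a tree. In particular no block mixes parities, and there are at most $4^n$ such partitions.

Partitions with $|\mathcal P|>n+1$ contribute $O(p)$. So the moments (7.6) and their decoupled versions differ by $o(1)$ and are at most $16^n+o(1)$. By the method of moments, the two mean spectral measures, normalized by $pN$ and weighted by the eigenvalue $x$, have the same subsequential limits. Integrating the bounded continuous function $x^{-1}\log(1+x/\eta)$ proves (7.5).

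The decoupled quantity is easily bounded. Let $w=\sqrt\eta$, and let $S'$ be the set defining $\Pi'$. Jensen's inequality and the expansion in minors give
$$pN\big(\Phi'(Y)+\log\eta\big)\le\log E\Big[w^{|S|+|S'|}\det\Big(1+\frac{\Pi Y\Pi'Y^\dagger\Pi}{p\eta}\Big)\Big]=\log\det\big[(1-p+pw)^2+pYY^\dagger\big].$$
Using $\log\det G\le\mathrm{tr}(G-1)$, we obtain
$$\Phi'(Y)+\log\eta\le\alpha-2+2\sqrt\eta+o(1).$$
Together with (7.3), (7.4) and (7.5), this yields $\alpha\ge1-2\sqrt\eta$ for every $\eta$, contradicting $\alpha<1$. So $W$ is flat, and Theorem 1 is proved. ∎

## Appendix: A Note on the Hypotheses

Let $W$ be the block cyclic shift with $L$ Fourier blocks of size $n$, where $n,L\to\infty$.

Condition (H3) cannot be omitted. Deleting one block of $W$ is a bounded perturbation of rank $o(N)$, so it preserves (H1) and (H2) with the same $h$. But the resulting $\phi$ is nilpotent. This is the skin effect.

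Some condition on small weights is also needed. If $\lambda=0$ with probability $q\in(0,1)$ and $Lq^n\to\infty$, then with high probability a whole block of $\Lambda$ vanishes and $\Lambda W$ is nilpotent. Equation (1.4) would place only the mass $q$ at the origin.

Finally, the converse concerns the limiting law and not merely its shape. For the cyclic permutation matrix, which is not flat, all eigenvalues of $\Lambda W$ lie on one circle.
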